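\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\title{Label Noise SGD Provably Learns\\ What Gradient Descent Only Memorizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding fresh noise to the labels biases stochastic gradient descent (SGD) toward flat minimizers. We show that this bias can make the difference between polynomial and exponential sample complexity. We train both layers of a wide, weight-normalized two-layer network on a fixed training set, with a constant step size and no explicit regularizer. The input is an unknown rotation of $d$ independent light-tailed sources, and the target is a smooth additive function of the sources. We prove that label noise SGD reaches test error $\varepsilon$ with $\mathrm{poly}(d,1/\varepsilon)$ samples, neurons and steps. When the noise is removed and nothing else is changed, the network still fits the training set, but on some of these targets it predicts no better than the zero function, even with $e^{\Omega(d)}$ samples. Our positive result also holds when training starts at this bad global minimizer. The mechanism is unsupervised. Sharpness reduction makes the neurons perform independent component analysis on the inputs, and it shrinks the output weights that were used to memorize the labels.
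\end{abstract}

\section{Introduction}

An overparametrized network has many global minimizers, and some of them generalize very poorly \cite{liu}. Blanc et al.\ \cite{blanc} found that SGD with label noise keeps moving among these minimizers, in a direction that lowers the trace of the Hessian. Damian, Ma and Lee \cite{dml} proved that it reaches a stationary point of a loss with an explicit sharpness penalty, and Li, Wang and Arora \cite{lwa} identified its limiting trajectory. The experiments in \cite{dml} show more. A network that has merely memorized its training set, and that ordinary SGD can no longer change, comes to generalize once label noise is added. Stationarity does not explain this, since it says nothing about the predictions at the point that is reached.

Most guarantees for the test error concern models that are linear in the input. Label noise recovers sparse vectors under a quadratic parametrization \cite{haochen,lwa,pillaud}, recovers low-rank matrices \cite{sensing}, and moves two-layer linear networks out of the lazy regime \cite{zhang}. Huang et al.\ \cite{huang} treat a nonlinear network and show that label noise helps it find a weak linear signal. In these problems, noiseless training also succeeds once it has polynomially many samples. For nonlinear targets, the flattest interpolator sometimes generalizes and sometimes does not \cite{wen,vardhan}, and these results do not show that SGD finds it. Gatmiry et al.\ \cite{gatmiry} prove that sharpness minimization converges globally when the inputs are linearly independent, and describe the resulting features on the training set.

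This paper follows label noise SGD from a memorizing solution to a generalizing one, in a nonlinear network and for a nonparametric class of targets. Label noise SGD needs polynomially many samples and steps. The same algorithm without label noise fails with exponentially many samples. Gradient descent fails for exponentially many steps even with infinite data and arbitrary feature-learning scalings. To our knowledge, this is the first polynomial versus exponential separation that is due to the implicit regularizer of label noise. Known superpolynomial separations between SGD and gradient descent use networks that are built to emulate other algorithms \cite{abbe}.

The features are learned without using the labels. In a wide network the sharpness is a sum over neurons, and we show that each neuron descends its own term. That term is a contrast function for independent component analysis (ICA) \cite{fjk,hyvarinen}. Related effects have been seen before. Hochreiter and Schmidhuber \cite{lococode} observed that autoencoders trained with an explicit flatness penalty separate sources, and Maennel et al.\ \cite{maennel} showed that training on random labels aligns the weights with principal components. Our inputs have identity covariance, so principal components carry no information.

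Section~\ref{sec:setup} gives the setting and the two main theorems. Section~\ref{sec:sketch} derives them from a sequence of lemmas, which are proved in Appendix~\ref{app:proofs}. Section~\ref{sec:ext} treats arbitrary labels and infinite data, and Section~\ref{sec:disc} discusses what the results say about flatness.

\section{Problem Setup and Main Result}\label{sec:setup}

Section~\ref{sec:notation} describes the data, the network and the algorithm. Section~\ref{sec:reg} splits the regularizer over the neurons. Sections~\ref{sec:lazy} and~\ref{sec:main} state the results.

\subsection{Notation}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm and $z_+=\max(z,0)$.

\begin{assumption}[Independent Sources]\label{asm:x}
The input is $x=Qs$, where $Q$ is an unknown orthogonal $d\times d$ matrix. The sources $s_1,\dots,s_d$ are i.i.d., with variance one and density $p(s)\propto e^{-V(s^2)}$ on a bounded interval $(-R,R)$. The function $V$ is convex and continuously differentiable on $[0,R^2)$, and $V'(0)>0$.
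\end{assumption}

Examples are the truncated Gaussians and the symmetric beta densities $p(s)\propto(R^2-s^2)^k$ with $k>0$, scaled to variance one. We fix $p$ and a number $\bar b\in(0,R)$, which may be as close to $R$ as desired.

\begin{assumption}[Additive Target]\label{asm:y}
The target is $f^*(x)=\sum_{l=1}^d g_l(s_l)$. For some $M\ge1$, each $g_l$ has an $M$-Lipschitz derivative, $g_l(0)=0$, $|g_l'(0)|\le M$, and $g_l''=0$ outside $[-\bar b,\bar b]$.
\end{assumption}

The training set consists of $n$ independent inputs $x_i$ with labels $y_i=f^*(x_i)$. The network is
\begin{equation}\label{eq:net}
f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\varphi\!\left(\frac{w_j\cdot x}{|w_j|}-b_j\right),
\qquad \varphi(z)=\frac1n\log(1+e^{nz}).
\end{equation}
The softplus $\varphi$ is within $1/n$ of the ReLU. Both layers $\theta=(a,w)$ are trained, and the thresholds are fixed. We take $b_j=0$ for $j\le m/2$, and we draw $b_j$ uniformly from $[0,\bar b]$ for $j>m/2$. The \emph{random initialization} has $a=0$ and $w_j=w_j^0$ uniform on the unit sphere. All these draws are independent. The training loss is $L(\theta)=\frac1{2n}\sum_i(f_\theta(x_i)-y_i)^2$, and we run the algorithm of \cite{blanc,dml} with batch size one.

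\begin{algorithm}[H]
\KwIn{$\theta_0$, step size $\eta$, noise level $\sigma$, number of steps $T$}
\For{$t=0$ to $T-1$}{
Draw $i$ uniformly from $[n]$ and $\epsilon$ uniformly from $\{-\sigma,\sigma\}$.\\
$\theta_{t+1}\leftarrow\theta_t-\eta\,(f_{\theta_t}(x_i)-y_i-\epsilon)\,\nabla_\theta f_{\theta_t}(x_i)$
}
\caption{Label Noise SGD}\label{alg}
\end{algorithm}

\begin{assumption}[Sizes]\label{asm:size}
For a sufficiently large constant $C=C(p,\bar b)$,
\[
d\ge C,\qquad (dM)^C\le n\le e^{d/C},\qquad \eta\le n^{-C},\qquad \eta^{-5}\le m\le e^n .
\]
The width $m$ is even and $1/\eta$ is an integer.
\end{assumption}

The constants $c,C'>0$ depend only on $(p,\bar b)$ and may change from line to line. We use two levels of asymptotic notation. The symbol $\lesssim$ hides a fixed polynomial in $d$, $M$ and $\log n$. The coarser $O(\cdot)$ hides a fixed polynomial in $n$. Neither polynomial depends on $C$, $\eta$ or $m$. The constant $C$ is chosen last, so every factor hidden by $\lesssim$ is at most $n^{1/100}$, and every factor hidden by $O(\cdot)$ is at most $\eta^{-1/100}$.

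\subsection{The Implicit Regularizer of a Neuron}\label{sec:reg}

Let $h_j\in\R^n$ list the activations of neuron $j$ on the training set, and let $G_j\in\R^{n\times d}$ be the Jacobian of $h_j$ in $w_j$. Put $\Lambda_j=\|G_j\|_F^2/n$ and
\[
\hat U_b(w)=\frac1n\sum_{i=1}^n\varphi\!\left(\frac{w\cdot x_i}{|w|}-b\right)^2,
\qquad
U_b(w)=\E\left(\frac{w\cdot x}{|w|}-b\right)_+^2 .
\]
At a point with zero training loss, the sharpness is
\begin{equation}\label{eq:trace}
\tr\nabla^2L(\theta)=\frac1m\sum_{j=1}^m\hat U_{b_j}(w_j)+\frac1m\sum_{j=1}^m\Lambda_ja_j^2 .
\end{equation}
The first sum does not involve the labels, and it will select the features. The second sum will act as weight decay on the output layer. Note that $U_0\equiv1/2$, because $x$ is symmetric and isotropic.

\subsection{Lazy Parameters}\label{sec:lazy}

\begin{definition}[lazy parameter]
A parameter $\theta=(a,w)$ is lazy if $|w_j-w_j^0|\le m^{-1/2}$ and $\sqrt m\,|a_j|\le n^2$ for every $j$.
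\end{definition}

The random initialization is lazy. The definition leaves enough room in the output layer to interpolate the training set, and it allows an adversary to choose the output weights after seeing the data.

\subsection{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asm:x}--\ref{asm:size} hold. Let $\sigma\in[1/n,1]$ and $T=\eta^{-2}\lceil4mn^{4/9}/\sigma^2\rceil$. Start Algorithm~\ref{alg} at any lazy $\theta_0$, which may depend on the training set and on $(w^0,b)$. With probability at least $1-10/n$,
\[
\max_i|f_{\theta_T}(x_i)-y_i|\le\frac1n
\qquad\text{and}\qquad
\E_x|f_{\theta_T}(x)-f^*(x)|\le n^{-1/7}.
\]
\end{theorem}

Test error $\varepsilon$ is therefore reached with $n$, $m$ and $T$ polynomial in $dM/\varepsilon$, as long as $dM/\varepsilon\le e^{cd}$. The algorithm is given no information about $Q$. The next theorem shows that the noise is responsible.

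\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{asm:x} and~\ref{asm:size} hold with $M=d^5$. There is a target satisfying Assumption~\ref{asm:y}, with $|f^*|\le1$ and $\E|f^*|\ge c$, for which the following hold with probability at least $1-10/n$.
\begin{enumerate}
\item[(a)] From the random initialization, Algorithm~\ref{alg} with $\sigma=0$ stays lazy forever and converges to a point with zero training loss. The same holds for full-batch gradient descent with step size $\eta$.
\item[(b)] Every lazy $\theta$ satisfies $\E_x|f_\theta(x)-f^*(x)|\ge\E_x|f^*(x)|-C'/d$.
\end{enumerate}
\end{theorem}

The two theorems use the same network and the same hyperparameters, for every $n$ between $d^{6C}$ and $e^{d/C}$. The limit in (a) is lazy, so it is a valid starting point for Theorem~\ref{thm:main}. Together the theorems prove, in this model, the behavior seen in the full-batch initialization experiment of \cite{dml}.

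\section{Proof Sketch}\label{sec:sketch}

Section~\ref{sec:local} computes the effect of a block of SGD steps on each neuron and on the output layer. Section~\ref{sec:global} follows these blocks to the end of training and proves Theorem~\ref{thm:main}. Section~\ref{sec:nonoise} proves Theorem~\ref{thm:lower}. The algorithm commutes with rotations of the input, so we assume $Q=I$ from now on.

\subsection{Local Coupling}\label{sec:local}

Let $A=\sqrt m\,a$. We give $\R^m$ the inner product $\langle A,A'\rangle=\frac1m\sum_jA_jA_j'$, with norm $\|\cdot\|$. Define
\[
HA=\frac1m\sum_jA_jh_j,\qquad (H^*z)_j=h_j^\top z,\qquad K=HH^*,\qquad \Pi=I-H^*K^{-1}H,
\]
and write $\|z\|_{K^{-1}}^2=z^\top K^{-1}z$. The residual is $r=HA-y$. With $\alpha=-\eta(r_i-\epsilon)e_i\in\R^n$, one step of Algorithm~\ref{alg} is exactly
\begin{equation}\label{eq:step}
A^+=A+H^*\alpha,\qquad w_j^+=w_j+\frac1mA_jG_j^\top\alpha .
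\end{equation}
We split the output layer into three parts:
\begin{equation}\label{eq:split}
A=\underbrace{H^*\beta}_{\text{minimum norm fit}}+\underbrace{H^*\xi}_{\text{fluctuation}}+\underbrace{B}_{\text{excess}},
\qquad \beta=K^{-1}y,\quad\xi=K^{-1}r,\quad B=\Pi A .
\end{equation}
The excess $B$ is invisible on the training set. It can still ruin the test error, so good features alone are not enough.

Let $\kappa=(\log n)^{-3}$. Call $\theta$ \emph{regular} if $K\succeq\kappa I$, and if $|w_j|\in[1/2,2]$ and $|A_j|\le n^4$ for all $j$. Let $T'$ be the first time at which $\theta_t$ is not regular, or $T$ if that comes earlier. We divide time into blocks of $\ell=\eta^{-2}$ steps and put $\delta=\sigma^2/(4m)$. Let $\Lambda=\mathrm{diag}(\Lambda_j)$, and let $\dot H$ be defined like $H$, with $h_j$ replaced by $\dot h_j=-G_j\nabla\hat U_{b_j}(w_j)$.

\begin{lemma}\label{lem:coupling}
Fix the training inputs, labels with $|y_i|\le n$, and a lazy and regular $\theta_0$. With probability at least $1-2/n$, the following hold up to time $T'$.
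\begin{enumerate}
\item[(a)] Each step changes $w_j$, $K$ and $B_j$ by $O(1/m)$. Also $|w_j|=1+O(m^{-1/2})$ and $\|r\|_{K^{-1}}^2\le2n^6$.
\item[(b)] After the first $n^6$ blocks, $|r|=O(\sqrt\eta)$, and the changes over each complete block are
\begin{align}
\Delta w_j&=-\delta\,\nabla\hat U_{b_j}(w_j)+O(\delta\sqrt\eta),\label{eq:dw}\\
\Delta B&=-\delta\,\Pi\big[2\Lambda B+2\Lambda H^*\beta+\dot H^*\beta\big]-\delta\,H^*K^{-1}\dot HB+O(\delta\sqrt\eta).\label{eq:dB}
\end{align}
The right sides are evaluated at the start of the block, and the errors are uniform over the neurons.
\end{enumerate}
\end{lemma}

Give the end of block $k$ the slow time $\tau=k\delta$. Training ends within $\delta$ of the slow time $\tau_*=n^{4/9}$, and the first $n^6$ blocks end at $\tau_0=O(1/m)$. Interpolate $w_j$ linearly between blocks, and set $u_j=w_j/|w_j|$. Since $\nabla\hat U_b$ is $O(1)$-Lipschitz near the sphere, Lemma~\ref{lem:coupling} gives, over the complete blocks before $T'$,
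\begin{equation}\label{eq:flow}
|u_j(\tau)-w_j^0|\le\eta^{1/4}\quad(\tau\le\tau_0),
\qquad
|\dot u_j+\nabla\hat U_{b_j}(u_j)|\le\eta^{1/4}\quad(\text{a.e. }\tau\ge\tau_0).
\end{equation}
Thus each neuron follows its own gradient flow, which involves neither the labels nor the other neurons.

\paragraph{Comparison with Damian et al.\ and Li et al.}
Equations \eqref{eq:dw} and \eqref{eq:dB} agree with the projected gradient flow of \eqref{eq:trace} that \cite{dml,lwa} predict. Our proof uses the idea of \cite{blanc,dml} that the covariance of the fluctuation solves a Lyapunov equation. The bounds in \cite{dml} grow with the number of parameters, and the limit in \cite{lwa} is taken at a fixed width and has no rate. Lemma~\ref{lem:coupling} has a polynomial rate that is uniform in the width. It also controls every neuron separately, and it resolves the output weights at the scale $a_j\approx m^{-1/2}$ that determines the predictions.

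\subsection{Global Convergence}\label{sec:global}

We first collect what we need from the training set. Let $X\in\R^{n\times d}$ have rows $x_i$. Let $K^\circ=\E_u[(Xu)_+(Xu)_+^\top]$, where $u$ is uniform on the sphere.

\begin{lemma}\label{lem:data}
There is a deterministic $\zeta$, with $n^{-1/2}\le\zeta\lesssim n^{-1/2}$, such that with probability at least $1-2/n$:
\begin{enumerate}
\item[(a)] On the unit sphere, $|\nabla\hat U_b-\nabla U_b|\le\zeta$ for all $b\in[0,\bar b]$, and the spherical Hessian of $\hat U_0$ has norm at most $\zeta$.
\item[(b)] $1\le\Lambda_j\lesssim1$ whenever $|w_j|\in[1/2,2]$.
\item[(c)] $K^\circ\succeq20\kappa I$.
\end{enumerate}
\end{lemma}

Feature learning could make $K$ singular, which would end the coupling. The neurons with threshold zero prevent this. They move too far for a perturbation bound on $K$, but their flow almost preserves volume, so their distribution stays nearly uniform.

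\begin{lemma}\label{lem:kernel}
On the event of Lemma~\ref{lem:data}, and outside an event of probability $1/n$, we have $K\succeq K^\circ/10\succeq2\kappa I$ at every lazy parameter. If the conclusions of Lemma~\ref{lem:coupling} also hold, the same bound holds at every $\theta_t$ with $t\le T'$.
\end{lemma}

The other neurons find the sources. The reason is the following inequality, whose constant does not depend on the dimension.

\begin{lemma}\label{lem:landscape}
For $b\in[0,\bar b]$ and $|u|=1$, there are $\gamma_1,\dots,\gamma_d\in[0,1]$ such that $\nabla U_b(u)$ is the projection of $(\gamma_lu_l)_{l\le d}$ onto $u^\perp$, and
\[
\gamma_l-\gamma_k\ge c\,b\,(u_k^2-u_l^2)\qquad\text{whenever }u_k^2\ge u_l^2 .
\]
\end{lemma}

The largest coordinate of a neuron is therefore damped least, and it eventually takes over. Let $l_j$ be the index of the largest coordinate of $w_j^0$ in absolute value, and let $\varsigma_j$ be its sign. Define
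\[
\mathcal D=\frac1m\sum_{j>m/2}|u_j-\varsigma_je_{l_j}| .
\]

\begin{lemma}\label{lem:ica}
Suppose that Lemma~\ref{lem:data}(a) holds, and that \eqref{eq:flow} holds until the end of training. Outside an event of probability $1/n$, we have $\mathcal D\lesssim n^{-4/9}$ from slow time $\tau_*/2$ on.
\end{lemma}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the events of the lemmas above. By Lemma~\ref{lem:kernel}, $\theta_0$ is regular. Steps 1 and 2 use no property of the labels other than $|y_i|\le n$.

\emph{Step 1: the excess contracts.}
Let $v^2=\frac1m\sum_j|\nabla\hat U_{b_j}(w_j)|^2$ and $W=2\Lambda H^*\beta+\dot H^*\beta$. We have $\Pi B=B$, $HB=0$ and $\Lambda\succeq I$. Taking the inner product of \eqref{eq:dB} with $B$ therefore gives
\begin{align}
\|B+\Delta B\|^2&\le\|B\|^2+\delta\big(-4\|B\|^2+2\|B\|\|W\|+1\big)\notag\\
&\le(1-\delta)\|B\|^2+\delta\,(1+\|W\|^2).\label{eq:contract}
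\end{align}
Next, $\|H^*\beta\|=\|y\|_{K^{-1}}$, $|\beta|^2\le\|y\|_{K^{-1}}^2/\kappa$ and $\|G_j\|_F^2\lesssim n$. Hence
\begin{equation}\label{eq:W}
\|W\|^2\lesssim\|y\|_{K^{-1}}^2\,(1+nv^2).
\end{equation}

\emph{Step 2: the iterates stay regular.}
At a regular point, $|h_j|,|\dot h_j|\lesssim\sqrt n$, $\|K^{-1}\|\lesssim1$, $v\lesssim1$ and $|y|\le n^{3/2}$. So $|W_j|\lesssim n^2$. Initially $\|B\|\le n^2$ and $|B_j|\lesssim n^3$. The first $n^6$ blocks, and an incomplete last block, change each $B_j$ by only $O(\ell/m)$. By \eqref{eq:contract}, $\|B\|\lesssim n^2$ up to time $T'$. Coordinate $j$ of \eqref{eq:dB} then gives $|\Delta B_j+2\delta\Lambda_jB_j|\lesssim\delta n^3$, so $|B_j|\lesssim n^3$ up to time $T'$. By \eqref{eq:split} and Lemma~\ref{lem:coupling}(a), $|A_j|\lesssim n^{7/2}$. Together with Lemmas~\ref{lem:coupling}(a) and~\ref{lem:kernel}, this shows that $\theta_{T'}$ is regular. Hence $T'=T$, and Lemma~\ref{lem:ica} applies.

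\emph{Step 3: the learned features represent the target.}
Taylor's formula gives
\[
g_l(s)=g_l'(0)\,s+\sum_{\varsigma=\pm1}\int_0^{\bar b}g_l''(\varsigma b)\,(\varsigma s-b)_+\,db .
\]
Split $y=y^{\mathrm{lin}}+y^{\mathrm{non}}$ accordingly. Since $Xe_l=\E_u[2d\,u_l\,(Xu)_+]$, we have $\|Xe_l\|^2_{(K^\circ)^{-1}}\le\E_u(2du_l)^2=4d$. Lemma~\ref{lem:kernel} then gives $\|y^{\mathrm{lin}}\|_{K^{-1}}\lesssim1$.

Set $A_j^\circ=4d\,\bar b\,g_{l_j}''(\varsigma_jb_j)$ for $j>m/2$, and $A_j^\circ=0$ otherwise. The pair $(l_j,\varsigma_j)$ is uniform and independent of $b_j$. So $\frac1m\sum_jA_j^\circ(\varsigma_jx_{i,l_j}-b_j)_+$ has mean $y_i^{\mathrm{non}}$. By Hoeffding's inequality, with probability $1-1/n$ it is within $m^{-1/4}$ of this mean for all $i$. Replacing $\varsigma_je_{l_j}$ by $u_j$, and the ReLU by $\varphi$, gives $|(HA^\circ)_i-y_i^{\mathrm{non}}|\lesssim\mathcal D+1/n$. Also $\|HA^\circ\|_{K^{-1}}\le\|A^\circ\|\lesssim1$. From slow time $\tau_*/2$ on, therefore,
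\[
\|y\|_{K^{-1}}^2\lesssim1+n\mathcal D^2\lesssim n^{1/9}.
\]

\emph{Step 4: the output layer becomes small.}
In Lemma~\ref{lem:landscape} we may subtract $\gamma_{l_j}$ from every $\gamma_l$ without changing the projection. This shows that $|\nabla U_{b_j}(u_j)|\le|u_j-\varsigma_je_{l_j}|$. Since $\nabla U_0=0$, we obtain $v^2\lesssim\zeta^2+\mathcal D\lesssim n^{-4/9}$ from slow time $\tau_*/2$ on. During this period \eqref{eq:W} gives $\|W\|^2\lesssim n^{2/3}$. By \eqref{eq:contract}, at time $T$,
\[
\|B\|^2\lesssim e^{-\tau_*/3}n^4+n^{2/3},
\qquad
\|A\|^2=\|B\|^2+\|y+r\|_{K^{-1}}^2\lesssim n^{2/3}.
\]

\emph{Step 5: generalization.}
Consider the networks $\sum_jc_j\varphi(u_j\cdot x-b_j)$ with $|u_j|=1$, $b_j\in[0,\bar b]$ and $\sum_j|c_j|\le S$, for a fixed $S\ge1$. They are bounded by $\lesssim S$, and their Rademacher complexity is $\lesssim S/\sqrt n$. The absolute loss is $1$-Lipschitz. So, with probability $1-1/n$, their test and training errors differ by $\lesssim S/\sqrt n$ uniformly \cite{bm}. Since $\frac1m\sum_j|A_j|\le\|A\|$, we may take a deterministic $S\lesssim n^{1/3}$. Finally $|r|=O(\sqrt\eta)\le1/n$, so the test error is $\lesssim n^{-1/6}$, and hence at most $n^{-1/7}$.
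\end{proof}

\subsection{Training without Label Noise}\label{sec:nonoise}

Without label noise, the updates are proportional to the residual, which decays geometrically. This is the familiar lazy regime \cite{du,chizat}.

\begin{lemma}\label{lem:lazy}
Theorem~\ref{thm:lower}(a) holds for every target in Assumption~\ref{asm:y}, with probability at least $1-7/n$.
\end{lemma}

Call a unit vector $u$ \emph{spread} if $|u_l|\ge1/(4\sqrt d)$ for at least $d/4$ indices $l\ge2$. As in \cite{shamir,yehudai}, we use an oscillating target that is almost orthogonal to typical neurons.

\begin{lemma}\label{lem:hard}
There are functions $g,\tilde g$ with values in $[-1,1]$ such that $f^*(x)=g(s_1)$ satisfies Assumption~\ref{asm:y} with $M=d^5$, $\E|g|\ge c$, and $\E[g\tilde g]\ge\E|g|-C'/d$. For every spread $u$ and every $b$,
\[
\big|\E[\varphi(u\cdot x-b)\,g(s_1)]\big|\le e^{-d}
\qquad\text{and}\qquad
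\big|\E[\varphi(u\cdot x-b)\,\tilde g(s_1)]\big|\le e^{-d}.
\]
Moreover, for each $j$, with probability $1-e^{-cd}$ every unit vector within $1/(4\sqrt d)$ of $w_j^0$ is spread.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (a) is Lemma~\ref{lem:lazy}. By Markov's inequality, with probability $1-1/n$ the last statement of Lemma~\ref{lem:hard} fails for at most a fraction $ne^{-cd}$ of the neurons. Every lazy $\theta$ then has $|\E[f_\theta\tilde g]|\le n^2(e^{-d}+2ne^{-cd})\le1/d$. Therefore
\[
\E|f_\theta-f^*|\ge\E[(g-f_\theta)\tilde g]\ge\E|g|-C'/d .\qedhere
\]
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Arbitrary Labels}

The proof that the neurons converge does not use Assumption~\ref{asm:y}. The labels may even all be zero.

\begin{corollary}\label{cor:ica}
In Theorem~\ref{thm:main}, replace the labels by any numbers with $|y_i|\le n$. Let $q_j$ be the signed column of $Q$ that is closest to $w_j^0$. With probability at least $1-10/n$, at time $T$,
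\[
\frac2m\sum_{j>m/2}\left|\frac{w_j}{|w_j|}-q_j\right|\le n^{-2/5}.
\]
\end{corollary}

\begin{proof}
Combine Steps 1 and 2 above with Lemma~\ref{lem:ica}.
\end{proof}

Label noise SGD is thus a polynomial-time ICA algorithm for the sources in Assumption~\ref{asm:x}.

\subsection{Gradient Descent with Infinite Data}

The failure in Theorem~\ref{thm:lower} is not only a consequence of the large width. The next result allows narrow networks. It also allows a much larger step size in the first layer, which covers the mean-field scaling.

\begin{proposition}\label{prop:pop}
Let $d\ge C$, and take the target of Lemma~\ref{lem:hard} and the network \eqref{eq:net} with any $m$ and $n$. Run gradient descent on $\frac12\E(f_\theta-f^*)^2$ from the random initialization, with step sizes $\eta_a\le1/4$ for $a$ and $\eta_w\le e^{d/4}$ for $w$. With probability at least $1-me^{-cd}$, we have $\|f_{\theta_t}\|_{L^2}\le e^{-d/2}$ for all $t\le e^{d/4}$.
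\end{proposition}

\begin{proof}
Each neuron has $L^2$ norm at most $2$. So $\|f_\theta\|_{L^2}\le2|a|$, and the Hessian of the loss in $a$ lies between $0$ and $4I$. While all neurons are spread, Lemma~\ref{lem:hard} gives $|a_{t+1}|\le|a_t|+e^{-d}$, so $|a_t|\le e^{-3d/4}$. The norms $|w_j|$ do not decrease, so the gradient in $w_j$ has norm at most $2|a_t|$. Each $w_j$ therefore moves by at most $2e^{-d/4}$ in total, and it stays spread.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Sharpness as an Unsupervised Objective}

A wide network needs only a tiny change in each neuron to fit the labels, so the labels exert almost no force on the features. The sharpness penalty acts on every neuron, and it depends only on the inputs. In our setting flatness helps because the target is simple in the coordinates that make the inputs independent. Theorem~\ref{thm:main} does not suggest that flatness helps when the labels are unrelated to the structure of the inputs. This is consistent with the negative examples in \cite{wen}.

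\subsection{Generalization Bounds}

Damian et al.\ \cite{dml} give an informal bound on the test error in terms of the value of the regularizer. In our example the value changes little. Since $U_0\equiv1/2$ and $0\le U_b\le1/2$, the right side of \eqref{eq:trace} stays between $1/4-o(1)$ and $1/2+o(1)$ while the test error falls from trivial to negligible. The progress shows up in two other quantities. The first is the complexity $y^\top K^{-1}y$ of Arora et al.\ \cite{arora}, evaluated at the learned kernel. The second is the excess norm $\|B\|$. The first sum in \eqref{eq:trace} reduces the former, and the second sum reduces the latter.

\appendix

\section{Limitations}

The polynomials in Theorem~\ref{thm:main} have large degree, and we have not tried to optimize them. The sources are identically distributed, the mixing matrix is orthogonal, and the stored training labels are exact.

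The proof relies on three features of the architecture. Normalization and fixed thresholds stop a neuron from lowering its sharpness by shrinking or by switching off. The neurons with threshold zero keep the kernel invertible. The smoothness of $\varphi$ is used in Lemma~\ref{lem:coupling}, so we make no claim for the exact ReLU.

The lower bounds apply to the algorithms in Theorem~\ref{thm:lower} and Proposition~\ref{prop:pop}. They do not cover minibatch SGD on a network that cannot interpolate, where sampling noise may play the role of label noise. The learning problem itself is not hard, since explicit ICA followed by regression solves it. Our result is that label noise SGD carries out both stages on its own.

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Errors in $\R^m$ are measured in the sup norm. At a regular point, the vectors $A$, $r$, $\beta$, $\xi$ and the operators $H$, $H^*$, $K^{-1}$, $\Pi$ are $O(1)$. So are $h_j$ and its first two derivatives in $w_j$. In particular $\alpha=O(\eta)$.

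\emph{One step.} By \eqref{eq:step}, $w_j$ moves by $O(|\alpha|/m)$, and
\[
h_j^+=h_j+h_j'+O(|\alpha|^2/m^2),\qquad h_j'=\frac1mA_jG_jG_j^\top\alpha .
\]
Consequently
\begin{equation}\label{eq:fast}
K^+=K+O\Big(\frac{|\alpha|}m\Big),\quad
r^+=r+K\alpha+O\Big(\frac{|\alpha|}m\Big),\quad
\xi^+=\xi+\alpha+O\Big(\frac{|\alpha|}m\Big).
\end{equation}
Let $H'$ be defined like $H$, with $h_j'$ in place of $h_j$. The derivative of $\Pi$ in the direction $H'$ is $-\Pi H'^*K^{-1}H-H^*K^{-1}H'\Pi$. Since $\Pi A^+=B$ and $K^{-1}HA^+=\beta+\xi+\alpha$,
\begin{equation}\label{eq:Bstep}
B^+=B-\Pi H'^*(\beta+\xi+\alpha)-H^*K^{-1}H'B+O(|\alpha|^2/m^2).
\end{equation}
This proves the first claim of (a). Normalization gives $G_jw_j=0$, so $|w_j|^2$ increases by only $O(\eta^2/m^2)$ in a step. As $T=O(m/\eta^2)$, we get $|w_j|=1+O(m^{-1/2})$.

\emph{The residual.} Let $\mathcal E=\|r\|_{K^{-1}}^2$. Laziness gives $\mathcal E_0\lesssim n^5$, so $\mathcal E_0\le n^6$. By \eqref{eq:fast},
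\[
\mathcal E^+=\mathcal E-2\eta r_i^2+2\eta\epsilon r_i+O(\eta^2).
\]
Put $Y=\exp(\mathcal E/2\eta)$, and let $\E_t$ denote expectation given the past. Since $\cosh(\sigma r_i)\le e^{r_i^2/2}$ and $\max_ir_i^2\ge\kappa\mathcal E/n$,
\[
\E_tY^+\le Ye^{O(\eta)}\,\frac1n\sum_ie^{-r_i^2/2}
\le Ye^{O(\eta)}\Big(1-\frac1{4n}\min\{1,\kappa\mathcal E/n\}\Big).
\]
The right side is at most $(1-\eta)Y$ once $\mathcal E$ exceeds a threshold of size $O(\eta)$. Below that threshold it is at most $e^{O(1)}$. Hence
\[
\E[Y_t\one\{t\le T'\}]\le(1-\eta)^tY_0+e^{O(1)}/\eta .
\]
Assumption~\ref{asm:size} gives $\log(nT/\eta)=O(1)$. By Markov's inequality and a union bound, with probability $1-1/n$,
\[
\mathcal E_t\le(\mathcal E_0-2\eta^2t)_++O(\eta)\qquad\text{for all }t\le T'.
\]
This proves the claims about $r$ in (a) and (b). We stop the process if this bound ever fails. After the first $n^6$ blocks we then have $r,\xi=O(\sqrt\eta)$.

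\emph{Sums over a block.} We claim that with probability $1-1/n$, over every later complete block,
\begin{equation}\label{eq:sums}
\begin{aligned}
\sum\alpha&=O(\sqrt\eta),&
\sum\alpha\alpha^\top&=\frac{\sigma^2}nI+O(\sqrt\eta),\\
\sum\xi\otimes(\xi+\alpha)\otimes\alpha&=O(\sqrt\eta),&\qquad
\sum\alpha\xi^\top&=-\frac{\sigma^2}{2n}I+O(\sqrt\eta).
\end{aligned}
\end{equation}
The first sum telescopes by \eqref{eq:fast}. The other three have $\ell=\eta^{-2}$ terms of size $O(\eta^{3/2})$. By Azuma's inequality and a union bound over entries and blocks, each is within $O(\sqrt\eta)$ of the sum of its conditional means. We have
\[
\E_t\alpha=-\frac\eta nK\xi=O(\eta^{3/2}),\qquad
\E_t\alpha\alpha^\top=\frac{\eta^2\sigma^2}nI+O(\eta^3).
\]
This gives the second estimate. It also gives the third, whose terms have conditional mean $O(\eta^{5/2})$.

For the fourth, let $K$ denote the kernel at the start of the block, and let $\Sigma=\frac\eta n\sum\xi\xi^\top$. Then $\sum\alpha\xi^\top=-K\Sigma+O(\sqrt\eta)$. Telescoping $\xi\xi^\top$ gives $\sum(\alpha\xi^\top+\xi\alpha^\top+\alpha\alpha^\top)=O(\eta)$. Therefore
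\[
K\Sigma+\Sigma K=\frac{\sigma^2}nI+O(\sqrt\eta).
\]
The inverse of the map $\Sigma\mapsto K\Sigma+\Sigma K$ has norm at most $1/(2\kappa)$ for the Frobenius norm. So $\Sigma=\frac{\sigma^2}{2n}K^{-1}+O(\sqrt\eta)$, which proves \eqref{eq:sums}.

\emph{The slow variables.} Write $A_j=\bar A_j+h_j^\top\xi$, where $\bar A=B+H^*\beta$. Within a block, $\bar A$, $B$, $\beta$, $h_j$, $G_j$ and $K^{-1}$ change by $O(\ell/m)$. Freeze them at their starting values in the update of $w_j$ and in \eqref{eq:Bstep}. The total error over the block is $O(\ell^2/m^2)=O(\eta/m)$, because $m\ge\eta^{-5}$. Also $1/m=O(\delta)$. By \eqref{eq:sums},
\[
\Delta w_j=\frac1mG_j^\top\sum\big(\bar A_j\alpha+\alpha\xi^\top h_j\big)+O(\delta\eta)
=-\frac{\sigma^2}{2nm}G_j^\top h_j+O(\delta\sqrt\eta).
\]
This is \eqref{eq:dw}, since $\nabla\hat U_{b_j}(w_j)=2G_j^\top h_j/n$. In the same way $\sum h_j'=\delta\dot h_j+O(\delta\sqrt\eta)$, and
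\begin{align*}
\sum(\xi+\alpha)^\top h_j'
&=\frac1m\sum(\bar A_j+h_j^\top\xi)\tr\big[G_jG_j^\top\alpha(\xi+\alpha)^\top\big]+O(\delta\eta)\\
&=2\delta\Lambda_j\bar A_j+O(\delta\sqrt\eta).
\end{align*}
Summing \eqref{eq:Bstep} over the block now gives \eqref{eq:dB}.
\end{proof}

The next two proofs use some properties of one-dimensional projections of the input. We recall two standard facts \cite{sw}. A log-concave density with variance one is bounded by $1$. If independent variables have densities of the form $e^{-z^2/(2v_l)}$ times a log-concave function, then so does their sum, with $v=\sum_lv_l$.

\begin{lemma}\label{lem:density}
For a unit vector $u$ of any dimension, let $p_u$ be the density of $u\cdot s$. Then $p_u\le1$, and $p_u(z)e^{V'(0)z^2}$ is even and nonincreasing in $|z|$. For every $R_1<R$, $p_u$ is bounded below on $[-R_1,R_1]$ by a positive constant that depends only on $p$ and $R_1$.
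\end{lemma}

\begin{proof}
The function $V(s^2)-V'(0)s^2$ is convex in $s$, and an even log-concave function is nonincreasing in $|z|$. So the first two claims follow from the facts above. By Chebyshev's inequality and the monotonicity of $p_u$, it remains to bound $\Pr(u\cdot s>R_1)$ from below.

Choose $R_2\in(R_1,R)$ and $\epsilon_1>0$ with $R_2\sqrt{1-\epsilon_1^2}>R_1$. Call a coordinate small if $|u_l|\le\epsilon_2$, where $\epsilon_2$ is a sufficiently small constant. If the small coordinates have norm at least $\epsilon_1$, the Berry--Esseen theorem shows that their contribution to $u\cdot s$ exceeds $R_1$ with constant probability. Otherwise consider the remaining coordinates, of which there are at most $\epsilon_2^{-2}$. With constant probability all of them have $\mathrm{sign}(u_l)s_l>R_2$, and then their contribution exceeds $R_1$. In both cases, the rest of the sum is independent and is nonnegative with probability at least $1/2$.
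\end{proof}

From now on we fix $\bar b<R_1<R_2<R$.

\begin{proof}[Proof of Lemma~\ref{lem:data}]
Let $\hat\E$ denote the average over the training set. The inputs are bounded by $R\sqrt d$. By the Vapnik--Chervonenkis inequality, with probability $1-1/n$,
\begin{equation}\label{eq:vc}
\big|(\hat\E-\E)[\pi(x)\one\{x\in S\}]\big|\lesssim n^{-1/2}
\end{equation}
for every half-space $S$ and every monomial $\pi$ of degree at most two. By Hoeffding's inequality, with probability $1-2n^2e^{-cd}\ge1-1/n$, we also have $|x_i|^2\ge d/2$ and $|x_i\cdot x_k|\le d/4$ for all $i\ne k$.

(a) We have $(\varphi^2)''(z)=\Theta(nz)$ for a fixed function $\Theta$ of bounded variation, which tends exponentially fast to $0$ at $-\infty$ and to $2$ at $+\infty$. Integration gives $|(\varphi^2)'(z)-2z_+|\le C'/n$. By \eqref{eq:vc}, the Euclidean gradients of $\hat\E\varphi(u\cdot x-b)^2$ and $\E(u\cdot x-b)_+^2$ then differ by $\lesssim n^{-1/2}$ on the sphere.

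Write $\Theta(nz)=\int\one\{nz>t\}\,d\Theta(t)$. By \eqref{eq:vc}, the Euclidean Hessian $\hat\E[\Theta(n\,u\cdot x)xx^\top]$ is within $\lesssim n^{-1/2}$ of its mean. Since $p_u\le1$, this mean is within $\lesssim1/n$ of $2\E[\one\{u\cdot x>0\}xx^\top]=I$. So for $b=0$ the gradient and Hessian are close to those of $|u|^2/2$, which is constant on the sphere.

(b) By Lemma~\ref{lem:density} and \eqref{eq:vc}, for every unit $u$ a fraction at least $c$ of the samples have $u\cdot x_i\in[\bar b,R_1]$. For these samples, $\varphi'(u\cdot x_i-b)\ge1/2$ and $|x_i|^2-(u\cdot x_i)^2\ge d/4$. Thus $\Lambda_j\ge cd\ge1$. Also $\Lambda_j\le4R^2d$.

(c) We use a Hermite expansion, as in \cite{oymak}. Let $\Gamma_{ik}$ be the cosine of the angle between $x_i$ and $x_k$. Then
\[
K^\circ_{ik}=\frac{|x_i||x_k|}d\sum_{q\ge0}\mu_q^2\,\Gamma_{ik}^q ,
\]
where the normalized Hermite coefficients of the ReLU satisfy $\mu_q^2=\frac{((q-3)!!)^2}{2\pi\,q!}\ge cq^{-5/2}$ for even $q\ge2$. Each matrix $(\Gamma_{ik}^q)$ is positive semidefinite. We have $|\Gamma_{ik}|\le1/2$ off the diagonal. For $q=2\lceil\log_2n\rceil$, Gershgorin's theorem therefore gives $(\Gamma^q_{ik})\succeq I/2$. Hence $K^\circ\succeq c(\log n)^{-5/2}I\succeq20\kappa I$.
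\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Condition on the training inputs, and let $\Psi_\tau$ be the flow of $-\nabla\hat U_0$ on the sphere. By Lemma~\ref{lem:data}(a), the divergence of this field is at most $d\zeta$ in absolute value, and $d\zeta\tau_*\lesssim n^{-1/18}$. By Liouville's formula, the law of $\Psi_\tau(w_j^0)$ has density at least $1/2$ with respect to the uniform measure, for all $\tau\le2\tau_*$.

Let $h(u)=\varphi(Xu)$. Since $|h(u)-(Xu)_+|^2\le1/n$, the uniform average of $hh^\top$ is at least $K^\circ/2-I/n$. For each $\tau$, the points $\Psi_\tau(w_j^0)$ with $j\le m/2$ are i.i.d. Apply Hoeffding's inequality to each entry, at $\tau=0$ and at each of the $O(m)$ block ends. With probability $1-1/n$, at all these times,
\[
\frac1m\sum_{j\le m/2}(hh^\top)\big(\Psi_\tau(w_j^0)\big)\succeq\frac18K^\circ-\frac1nI .
\]
By \eqref{eq:flow}, Gr\"onwall's inequality and $2\zeta\tau_*\le1$, we have $|u_j(\tau)-\Psi_\tau(w_j^0)|=O(\eta^{1/4})$ for $j\le m/2$. Within a block the neurons move by $O(\ell/m)$, and at a lazy parameter they are within $2m^{-1/2}$ of $w_j^0$. The neurons with $j>m/2$ add a positive semidefinite matrix. In all cases $K\succeq K^\circ/8-2I/n\succeq K^\circ/10$.
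\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:landscape}]
The lemma is a quantitative Schur concavity statement, in the spirit of the moment comparisons for uniform variables in \cite{lo}.

\emph{The gradient.} Let $\chi(s)=p(s)^{-1}\int_s^Rtp(t)\,dt$ be the Stein kernel of $p$. It is even and nonnegative, and $\E[s\,k(s)]=\E[\chi(s)k'(s)]$ for Lipschitz $k$. In particular $\E\chi=1$. By symmetry,
\[
\partial_l\,\E(u\cdot s-b)_+^2=2u_l\,\E[\chi(s_l)\one\{u\cdot s>b\}]=\gamma_lu_l,
\qquad
\gamma_l:=\E[\chi(s_l)\one\{|u\cdot s|>b\}]\in[0,1].
\]
As a function of $z=s^2$, we have $\chi=\frac12\int_z^{R^2}e^{V(z)-V(t)}dt$. Convexity of $V$ gives $2V'(z)\chi\le1-e^{-R^2V'(z)}$, so
\[
\frac{d\chi}{dz}=V'(z)\chi-\frac12\le-\frac12e^{-R^2V'(z)} .
\]
Thus $\chi$ is decreasing in $s^2$, with slope at most $-c$ for $|s|\le R_2$.

\emph{Exchanging two coordinates.} Take $k=1$ and $l=2$. Let $\rho^2=u_1^2+u_2^2$ and $\nu^2=1-\rho^2$. By continuity in $u$, we may assume $0<\rho<1$. Let $Z=\sum_{l\ge3}u_ls_l$ have density $p_Z$, and let $F(t)=\Pr(|Z+t|>b)$. The function $F$ is even. By Lemma~\ref{lem:density} applied to $Z/\nu$, for $t\ge0$,
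\begin{equation}\label{eq:Fprime}
F'(t)=p_Z(b-t)-p_Z(b+t)\ge p_Z(b-t)\big(1-e^{-cbt/\nu^2}\big)\ge0 .
\end{equation}
Put $z=u_1s_1+u_2s_2$ and $z'=u_1s_2+u_2s_1$. Exchanging $s_1$ and $s_2$ gives
\[
\gamma_2-\gamma_1=\tfrac12\,\E\big[(\chi(s_2)-\chi(s_1))(F(z)-F(z'))\big].
\]
Since $z^2-z'^2=(u_1^2-u_2^2)(s_1^2-s_2^2)$, both factors have the sign of $s_1^2-s_2^2$ or vanish. We may therefore restrict the expectation to the disc $\Omega=\{s_1^2+s_2^2\le R_2^2\}$, where the density is at least $c$. This gives
\begin{align*}
\gamma_2-\gamma_1&\ge c\int_\Omega(s_1^2-s_2^2)\big(F(z)-F(z')\big)\,ds\\
&=c\,\frac{u_1^2-u_2^2}{\rho^2}\int_\Omega(t_1^2-t_2^2)\big(F(\rho t_1)-F(\rho t_2)\big)\,dt .
\end{align*}
To see the equality, note that the first integral is $2\int_\Omega(s_1^2-s_2^2)F(z)\,ds$, and rotate the disc so that $z=\rho t_1$. Then $s_1^2-s_2^2$ equals $\rho^{-2}(u_1^2-u_2^2)(t_1^2-t_2^2)$ plus a multiple of $t_1t_2$, and the latter term integrates to zero.

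Call the last integral $J$. It remains to prove $J\ge cb\rho^2$. The integrand is nonnegative. Restricting it to $[R_1,R_1+c_0]\times[0,c_0]$, for a small constant $c_0$, gives
\[
J\ge c\int_0^{c_0}\big(F(R_1\rho)-F(\rho t_2)\big)\,dt_2\ge c\int_0^{R_1\rho}\frac t\rho\,F'(t)\,dt .
\]
Let $I$ be the interval with right endpoint $t_*=\min(R_1\rho,\,b+\bar b\nu)$ and length $\frac12\min(\bar b,R_1-\bar b)\min(\rho,\nu)$. For $t\in I$ we have $t\ge t_*/2\ge c\rho(b+\nu)$. Since $b-R_1\rho\le\bar b(1-\rho)\le\bar b\nu$, we have $|b-t_*|\le\bar b\nu$, and so $|b-t|\le R_1\nu$ on $I$. Lemma~\ref{lem:density} gives $\int_Ip_Z(b-t)\,dt\ge c|I|/\nu\ge c\rho$. Also $bt/\nu^2\ge cb\rho/(b+\nu)$ on $I$. By \eqref{eq:Fprime},
\[
J\ge c\,(b+\nu)\cdot\frac{b\rho}{b+\nu}\cdot\rho=c\,b\rho^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ica}]
Consider a neuron with threshold $b>0$, and relabel the coordinates so that $\varsigma_je_{l_j}=e_1$. By \eqref{eq:flow} and Lemma~\ref{lem:data}(a), $|\dot u+\nabla U_b(u)|\le2\zeta$ after $\tau_0$. Let $\omega_l=|u_l|/u_1$ for $l\ge2$. While all $\omega_l$ lie in $[0,1]$, we have $u_1\ge d^{-1/2}$, and Lemma~\ref{lem:landscape} gives
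\[
\dot\omega_l\le-(\gamma_l-\gamma_1)\omega_l+4\sqrt d\,\zeta
\le-\mu\,\omega_l(1-\omega_l)+4\sqrt d\,\zeta,
\qquad\mu=cb/d .
\]
Let $\bar\omega(b)=16\sqrt d\,\zeta/\mu$, so that $n^{-1/2}\le\bar\omega(b)\lesssim n^{-1/2}/b$. Define $b_0$ to be the threshold at which $2\mu^{-1}\log n=\tau_*/4$. Then $b_0\lesssim n^{-4/9}$, and $\bar\omega(b)\le1/4$ for $b\ge b_0$.

When $\omega_l\in[\bar\omega,1-\bar\omega]$, the inequality above implies $\dot\omega_l\le-\frac\mu2\omega_l(1-\omega_l)$. So $\log\frac{\omega_l}{1-\omega_l}$ decreases at rate at least $\mu/2$. If all $\omega_l$ start below $1-\bar\omega$, they reach $[0,\bar\omega]$ within time $2\mu^{-1}\log n$ and stay there.

Call the neuron good if $b\ge b_0$ and all the ratios $\omega_l$ of $w_j^0$ are at most $1-2\bar\omega(b)$. By \eqref{eq:flow}, its ratios at time $\tau_0$ are then at most $1-\bar\omega(b)$. Hence a good neuron is within $\sqrt{2d}\,\bar\omega(b)$ of its axis from time $\tau_*/2$ on. Every neuron is within $2$ of its axis. Let $D_j\le2$ be the resulting bound for neuron $j$. It depends only on $(w_j^0,b_j)$.

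The ratio of two coordinates of $w_j^0$ is a Cauchy variable. Given $b_j=b\ge b_0$, the neuron is therefore good except with probability $2d^2\bar\omega(b)$. Thus
\[
\E D_j\lesssim b_0+\int_{b_0}^{\bar b}\frac{n^{-1/2}}b\,db\lesssim n^{-4/9}.
\]
The $D_j$ with $j>m/2$ are i.i.d., so Hoeffding's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lazy}]
By Lemmas~\ref{lem:data} and~\ref{lem:kernel}, with probability $1-3/n$ we have $K\succeq2\kappa I$ at every lazy parameter. Both algorithms have the form \eqref{eq:step}, with $|\alpha|\le\eta|r|$ and $\E_t\alpha=-\eta r/n$. Let $T'\le\infty$ now be the first time at which $\theta_t$ is not regular. For $t<T'$, \eqref{eq:fast} gives
\[
\E_t\mathcal E^+\le\mathcal E-\frac{2\eta}n|r|^2+O(\eta^2)|r|^2\le\Big(1-\frac{\eta\kappa}n\Big)\mathcal E .
\]
It follows that $\E\sum_{t<T'}\eta|r_t|=O(1)$, and that the stopped process $\mathcal E_t$ is a supermartingale. With probability $1-2/n$, therefore, $\sum_{t<T'}\eta|r_t|=O(1)$ and $\sup_{t\le T'}\mathcal E_t\le n\mathcal E_0\lesssim n^2$.

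By \eqref{eq:step} and \eqref{eq:Bstep}, the total movement of each $w_j$ and each $B_j$ is then $O(1/m)\le m^{-1/2}$. Initially $B=0$, so \eqref{eq:split} gives
\[
|A_j|\le|B_j|+\|h_j\|_{K^{-1}}\big(\|y\|_{K^{-1}}+\sqrt{\mathcal E}\big)\lesssim n^{3/2}.
\]
Thus the iterates are lazy, and in particular regular, up to and including time $T'$. Hence $T'=\infty$. Since $\sum_t|r_t|<\infty$, the parameters converge and the residual tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
\emph{The target.} Divide $[0,\bar b]$ into $d^2$ equal intervals $I_k$. For $\lambda\in[-1,1]^{d^2}$, put
\[
\tilde g(s)=\sum_k\lambda_k\one\{s\in I_k\},\qquad g(s)=\tilde g(s)\sin^2(\pi d^2s/\bar b).
\]
The derivative of $g$ is $C'd^4$-Lipschitz, so Assumption~\ref{asm:y} holds with $M=d^5$. Let $q=\lfloor d/8\rfloor$. Require that both $g$ and $\tilde g$ be orthogonal in $L^2(p)$ to all polynomials of degree less than $q$. These are $2q$ homogeneous linear constraints on $\lambda$. Choose a vertex of the resulting polytope. All but at most $2q$ of its coordinates are $\pm1$. Since $c\le p\le1$ on $[0,\bar b]$, it follows that $\E|g|\ge c$ and $\E|g|-\E[g\tilde g]\le C'q/d^2$.

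\emph{The correlation.} The characteristic function of a source satisfies $|\hat p(t)|\le(1+ct^2)^{-1/2}$. Indeed, $|\hat p(t)|\le1-t^2/4$ near zero, $|\hat p(t)|\le2/|t|$ by unimodality, and $|\hat p(t)|<1$ for $t\ne0$. For a spread $u$, the variable $Z=\sum_{l\ge2}u_ls_l$ therefore has $|\hat p_Z(t)|\le(1+ct^2/d)^{-q}$.

Let $\psi(z)=\E\varphi(z+Z-b)$. Since $\varphi''$ is a probability density, Fourier inversion gives
\[
\sup|\psi^{(q)}|\le\int_\R|t|^{q-2}(1+ct^2/d)^{-q}\,dt\le(C'd)^{q/2}.
\]
Now $\E[\varphi(u\cdot x-b)\mid s_1]=\psi(u_1s_1)$. Its Taylor polynomial of degree $q-1$ is orthogonal to $g$ and to $\tilde g$. The remainder is at most
\[
\frac{R^q(C'd)^{q/2}}{q!}\le\Big(\frac{C'}{\sqrt d}\Big)^q\le e^{-d}.
\]

\emph{The initialization.} Write $w_j^0=z/|z|$ with $z$ standard Gaussian. Each coordinate has $\Pr(|z_l|\ge1/\sqrt2)>0.4$. With probability $1-e^{-cd}$, we therefore have $|z|^2\le2d$, and $|z_l|\ge1/\sqrt2$ for at least $d/4$ indices $l\ge2$. These coordinates of $w_j^0$ are at least $1/(2\sqrt d)$ in absolute value, which proves the last claim.
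\end{proof}

\end{document}
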